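\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{fullpage}
\setlist[itemize]{leftmargin=*,itemsep=0pt}

\newtheorem{THE}{Theorem}
\newtheorem{LEM}{Lemma}

\newcommand{\ADM}{\mathrm{adm}}
\newcommand{\COM}{\mathrm{com}}
\newcommand{\PRF}{\mathrm{prf}}
\newcommand{\SEM}{\mathrm{sem}}
\newcommand{\STB}{\mathrm{stb}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sd}{\bigtriangleup}
\newcommand{\PSmall}{\textsc{Small}}
\newcommand{\PRepair}{\textsc{Repair}}
\newcommand{\PAdjust}{\textsc{Adjust}}
\newcommand{\PCenter}{\textsc{Center}}

\begin{document}

\title{A Short Proof of the Complexity Classification for Repairing,
  Adjusting, and Aggregating Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kim, Ordyniak, and Szeider classified the parameterized
complexity of the problems \PSmall{}, \PRepair{}, \PAdjust{}, and
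\PCenter{}. Each asks for an extension of a finite argumentation
framework that is close to one or two prescribed sets, and the
distance is the parameter. We give a short, elementary proof of the
entire classification, in the following slightly stronger form.
\begin{itemize}
\item Under the admissible, complete, preferred, semi-stable, and
  stable semantics the problems are W[2]-hard.
\item Under the preferred and semi-stable semantics they are
  para-coNP-hard on frameworks of maximum degree at most~$5$.
\item Under the admissible, complete, and stable semantics they are
  fixed-parameter tractable on frameworks of bounded in-degree.
\end{itemize}
Both lower bounds come from one construction, a ring of self-attacking
arguments. The upper bound is a bounded search tree.
\end{abstract}

\section{Introduction}

In Dung's model of argumentation~\cite{Dung95}, a directed graph
records which arguments attack which, and a semantics singles out the
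sets of arguments, called extensions, that can be held together. When
circumstances change, or when two agents disagree, one wants an
extension close to the positions already taken. Such concerns led to
work on minimal change~\cite{Baumann12} and on distances between
extensions~\cite{Booth12}.

Kim, Ordyniak, and Szeider~\cite{KOS14} turned them into four decision
problems, parameterized by distance, and obtained the classification in
Figure~\ref{fig:results}. Their lower bounds take six lemmas and ten
internal claims. They use two unrelated base constructions, binary
trees to reduce the degree, and four further gadgets for \PAdjust{} and
\PCenter{}. Their upper bound encodes the problems in first-order logic
and applies Seese's model-checking theorem~\cite{Seese96}. We know of
no other proof of the classification. Later work treats neighboring
questions: Gaspers and Li~\cite{GaspersLi19} enumerate the maximal
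admissible subsets of a given set that omit few of its elements, and
Fichte et al.~\cite{Fichte26} study how far apart two extensions of a
framework can be.

\begin{figure}[ht]
\centering
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{}}
\toprule
$\sigma$ & general & bounded degree\\
\midrule
$\ADM$, $\COM$, $\STB$ & W[1]-hard (Theorem~\ref{the:w})
  & FPT (Theorem~\ref{the:fpt})\\
$\PRF$, $\SEM$ & W[1]-hard and para-coNP-hard
  (Theorems~\ref{the:w},~\ref{the:conp})
  & para-coNP-hard (Theorem~\ref{the:conp})\\
\bottomrule
\end{tabular}
\caption{The classification of \PSmall{}, \PRepair{}, \PAdjust{}, and
  \PCenter{} from~\cite{KOS14}. Each of our theorems implies the
  theorem of~\cite{KOS14} with the same number.}
\label{fig:results}
\end{figure}

\paragraph{New Contribution}
We reprove all three theorems of~\cite{KOS14} from three observations.
\begin{itemize}
\item A \emph{ring} of self-attacking arguments forces a nonempty
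  admissible set to meet every set on a given list. Listing the closed
  neighborhoods of a graph gives the first lower bound, and listing the
  clauses of a formula gives the second. A ring has no central
  argument, so no trees are needed to reduce the degree.
\item A \emph{path on four vertices} has three maximal independent
  sets, one of them midway between the other two. We attach the hard
  instance to the middle one. This treats \PAdjust{} and \PCenter{}
  together, in both lower bounds.
\item If a set is not admissible, complete, or stable, then the failure
  is \emph{local}, and one can branch on where to correct it. This
  replaces the logical encoding and Seese's theorem.
\end{itemize}
With no additional work, the proofs give W[2]-hardness in place of
W[1]-hardness, and an explicit algorithm that needs a bound only on the
in-degree.

What we contribute is this arrangement; most of the devices in it are
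known. Self-attacking arguments that force a choice are standard. They
occur in~\cite{KOS14}, from which we also take the isolated argument in
Lemma~\ref{lem:prf} and the idea of two mutually attacking arguments
that each disable the hard instance. Hardness of finding a nonempty
admissible set goes back to Dimopoulos and Torres~\cite{DT96}, and
hardness of acceptance under degree bounds to Dunne~\cite{Dunne07}.
Lemmas~\ref{lem:mis} and~\ref{lem:sem} are variants of translations
between semantics due to Dvo\v{r}\'ak and Woltran~\cite{DW11}; for the
form of Lemma~\ref{lem:sem} used here see also~\cite{Baumann20}. Under
the stable semantics, \PSmall{} amounts to finding a small kernel of a
digraph, a problem known to be W[2]-hard (see~\cite{Gutin05,LT03}). The
graph of literal occurrences is Karp's~\cite{Karp72}. Both this graph
and domination are used for distance problems under the naive semantics
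in~\cite{Fichte26}. Our algorithm is the Hamming-ball search of Dantsin
et al.~\cite{Dantsin02}, combined for \PCenter{} with the branching
rule of Gramm, Niedermeier, and Rossmanith~\cite{Gramm03} for
\textsc{Closest String}. Apart from the hardness of the standard source
problems in Section~\ref{sec:prelim}, everything we use is proved
below.

\section{Preliminaries}\label{sec:prelim}

An \emph{argumentation framework} (AF) $F=(X,A)$ consists of a finite
set $X$ of arguments and a set $A\subseteq X\times X$ of attacks. The
\emph{in-degree} of an argument counts the other arguments that attack
it. Its \emph{degree} counts the other arguments that attack it or are
attacked by it. A set $S\subseteq X$ \emph{attacks} $x$ if some member
of $S$ does, and \emph{defends} $x$ if it attacks every attacker
of~$x$. We write $S^+$ for $S$ together with all arguments it attacks,
and $\dist(S,T)$ for the size of the symmetric difference $S\sd T$.

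A set is \emph{conflict-free} if it attacks none of its members. A
conflict-free set $S$ is
\begin{itemize}
\item \emph{admissible} ($\ADM$) if it defends all its members;
\item \emph{complete} ($\COM$) if it defends its members and no other
  argument;
\item \emph{preferred} ($\PRF$) if it is an inclusion-maximal
  admissible set;
\item \emph{semi-stable} ($\SEM$) if it is admissible and no admissible
  $T$ has $S^+\subsetneq T^+$;
\item \emph{stable} ($\STB$) if $S^+=X$.
\end{itemize}
For each of these semantics $\sigma$, the sets in question are the
\emph{$\sigma$-extensions}, and $\sigma(F)$ is their family. A stable
set attacks exactly the arguments outside it, so the definitions give,
for all five semantics,
\begin{equation}\label{eq:sandwich}
  \STB(F)\subseteq\sigma(F)\subseteq\ADM(F).
\end{equation}
Graphs are simple, undirected, and have at least one vertex.
``Maximal'' always refers to inclusion.

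\paragraph{Parameterized Complexity}
We use the standard terminology~\cite{DF99}. A problem is
\emph{fixed-parameter tractable} (FPT) if inputs of size $n$ with
parameter $k$ can be decided in time $f(k)\,n^{O(1)}$ for a
computable~$f$. Hardness for W[1] and W[2] is under fpt-reductions, and
W[2]-hardness implies W[1]-hardness. A problem that is coNP-hard for one
fixed value of the parameter is \emph{para-coNP-hard}. Our reductions
start from two problems.

\begin{quote}
\textsc{Independent Dominating Set}\\
\emph{Instance:} A graph $G$ and an integer $k$ with $1\le k\le|V(G)|$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Does $G$ have a maximal independent set with at most
$k$ vertices?
\end{quote}
This problem is W[2]-complete~\cite{DF99}. For Figure~\ref{fig:results}
its W[1]-hardness suffices, and that follows at once from the
W[1]-hardness of finding a $k$-clique in a graph with a given
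$k$-partition~\cite{Pietrzak03}, the starting point of~\cite{KOS14}.
Complement the graph, and for each part add $k+1$ new vertices adjacent
exactly to that part. A maximal independent set that misses a part
contains all its $k+1$ new vertices. So the maximal independent sets of
size at most $k$ are exactly the original $k$-cliques.

\begin{quote}
\textsc{Bounded Sat}\\
\emph{Instance:} A nonempty CNF formula $\Phi$ in which each clause has
one to three literals and each literal lies in at most two clauses.\\
\emph{Question:} Is $\Phi$ satisfiable?
\end{quote}
This problem, also used in~\cite{KOS14}, is NP-complete~\cite{Tovey84}:
in a 3-CNF formula, give each occurrence of a variable its own copy and
tie the copies together by a cycle of implications.

\section{Problems for Dynamic Argumentation}

Fix a semantics $\sigma$. Each of the four problems of~\cite{KOS14}
receives an AF $F=(X,A)$ and has a nonnegative integer $k$ as its
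parameter.
\begin{quote}
$\sigma$-\PSmall{}\\
\emph{Instance:} $(F,k)$.\\
\emph{Question:} Does some $E\in\sigma(F)$ satisfy $1\le|E|\le k$?
\end{quote}
\begin{quote}
$\sigma$-\PRepair{}\\
\emph{Instance:} $(F,S,k)$ with $S\subseteq X$.\\
\emph{Question:} Does some nonempty $E\in\sigma(F)$ satisfy
$\dist(E,S)\le k$?
\end{quote}
\begin{quote}
$\sigma$-\PAdjust{}\\
\emph{Instance:} $(F,E_0,t,k)$ with $E_0\in\sigma(F)$ and $t\in X$.\\
\emph{Question:} Does some $E\in\sigma(F)$ satisfy $\dist(E,E_0)\le k$
and $t\in E\sd E_0$?
\end{quote}
\begin{quote}
$\sigma$-\PCenter{}\\
\emph{Instance:} $(F,E_1,E_2)$ with $E_1,E_2\in\sigma(F)$; here
$k=\dist(E_1,E_2)$.\\
\emph{Question:} Does some $E\in\sigma(F)$ satisfy $\dist(E,E_1)<k$ and
$\dist(E,E_2)<k$?
\end{quote}
Since \PSmall{} is the case $S=\emptyset$ of \PRepair{}, lower bounds
for \PRepair{} and algorithms for \PSmall{} need no separate proof.

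As defined, \PAdjust{} and \PCenter{} allow $E=\emptyset$. One may also
require $E\neq\emptyset$, and for $\sigma=\ADM$ the proofs of Lemmas~2
and~3 of~\cite{KOS14} tacitly do so. Our theorems hold under both
conventions.

\section{Hardness Results}

We begin with frameworks of unrestricted degree.

\begin{THE}\label{the:w}
For each $\sigma\in\{\ADM,\COM,\PRF,\SEM,\STB\}$, all of
$\sigma$-\PSmall{}, $\sigma$-\PRepair{}, $\sigma$-\PAdjust{}, and
$\sigma$-\PCenter{} are \textup{W[2]}-hard, and hence
\textup{W[1]}-hard.
\end{THE}

The following construction serves for the whole section. Let $G$ be a
graph, and let $V_1,\dots,V_m$ be sets, not necessarily disjoint, whose
union is $V(G)$. Indices are taken modulo~$m$. The arguments of the
\emph{ring} of $(G;V_1,\dots,V_m)$ are the vertices of $G$ and new
\emph{guards} $g_1,\dots,g_m$. Its attacks are as follows:
\begin{itemize}
\item adjacent vertices of $G$ attack each other;
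\item every vertex of $V_i$ attacks $g_i$;
\item $g_i$ attacks itself and every vertex of $V_{i-1}$.
\end{itemize}

\begin{LEM}\label{lem:ring}
The nonempty admissible sets of the ring are exactly the independent
sets of $G$ that meet every~$V_i$.
\end{LEM}
\begin{proof}
A nonempty admissible set $E$ is conflict-free, so it contains no guard
and is independent in~$G$. It meets some~$V_i$. Whenever $E$ meets
$V_i$, it has to attack $g_{i+1}$, and so it meets $V_{i+1}$. Going
around the ring, $E$ meets all the sets. Conversely, an independent set
that meets every $V_i$ is nonempty and conflict-free. It attacks every
guard, and it attacks every vertex that attacks one of its members.
Hence it is admissible.
\end{proof}

Let $M(G)$ be the ring in which $V_1,\dots,V_m$ are the closed
neighborhoods of the vertices of $G$, in any order.

\begin{LEM}\label{lem:mis}
For each of the five semantics $\sigma$, the nonempty
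$\sigma$-extensions of $M(G)$ are exactly the maximal independent sets
of~$G$.
\end{LEM}
\begin{proof}
An independent set is maximal if and only if it meets every closed
neighborhood. So Lemma~\ref{lem:ring} gives the case $\sigma=\ADM$. A
maximal independent set attacks all guards and all vertices outside it,
so it is stable. Now apply~\eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:w}]
Let $(G,k)$ be an instance of \textsc{Independent Dominating Set}. By
Lemma~\ref{lem:mis}, $(M(G),k)$ is an equivalent instance of
$\sigma$-\PSmall{}.

For \PAdjust{} and \PCenter{}, extend $G$ to a graph $H$ by two adjacent
vertices $x,y$ and disjoint sets $P,Q,R$ of further vertices, with
$|P|=|Q|=k$ and $|R|=k+1$. Join $x$ to all of $V(G)\cup Q$, and $y$ to
all of $V(G)\cup P$. (The isolated vertices in $R$ serve only to keep
the empty set far away.) According to whether they contain $x$, $y$, or
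neither, the maximal independent sets of $H$ are
\[
  E_1=\{x\}\cup P\cup R,\qquad E_2=\{y\}\cup Q\cup R,\qquad
  E_I=I\cup P\cup Q\cup R,
\]
where $I$ ranges over the maximal independent sets of~$G$. By
Lemma~\ref{lem:mis}, these sets, and possibly $\emptyset$, are the
$\sigma$-extensions of $M(H)$. For $i\in\{1,2\}$ we have
\[
  \dist(E_1,E_2)=\dist(\emptyset,E_i)=2k+2,\qquad
  \dist(E_I,E_i)=|I|+k+1.
\]
Pick $q\in Q$. The \PAdjust{} instance $(M(H),E_1,q,2k+1)$ and the
\PCenter{} instance $(M(H),E_1,E_2)$ then have the same solutions,
namely the sets $E_I$ with $|I|\le k$. All three reductions take
polynomial time and produce a parameter of at most $2k+2$.
\end{proof}

For the two semantics defined by maximality, the ring also gives
hardness at bounded degree.

\begin{THE}\label{the:conp}
For each $\sigma\in\{\PRF,\SEM\}$, all of $\sigma$-\PSmall{},
$\sigma$-\PRepair{}, $\sigma$-\PAdjust{}, and $\sigma$-\PCenter{} are
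\textup{para-coNP}-hard on AFs of maximum degree at most~$5$. They are
\textup{coNP}-hard on these AFs for the parameter values $1$, $1$, $2$,
and~$4$, respectively.
\end{THE}

We first treat the preferred semantics at degree~$4$, and then spend
the remaining unit of degree on passing to the semi-stable semantics.

\begin{LEM}\label{lem:prf}
For $\sigma=\PRF$, Theorem~\ref{the:conp} holds already on AFs of
maximum degree at most~$4$.
\end{LEM}
\begin{proof}
Let $\Phi$ be an instance of \textsc{Bounded Sat}. In front of each
clause insert a unit clause on a fresh variable, and call the resulting
clauses $C_1,\dots,C_m$. This does not affect satisfiability. Put
$V_i=\{(\ell,i)\mid \ell\in C_i\}$, and let $G$ be the graph on
$\bigcup_i V_i$ that joins occurrences of complementary literals. Then
$\Phi$ is satisfiable if and only if some independent set of $G$ meets
every~$V_i$.

Let $F=(X,A)$ be the ring of $(G;V_1,\dots,V_m)$. In $F$, a vertex is
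adjacent to two guards and at most two vertices. The guard $g_i$ is
adjacent to $V_{i-1}\cup V_i$, and one of these two sets is a
singleton. Hence all degrees are at most~$4$. The $V_i$ are disjoint
and $m\ge2$, so Lemma~\ref{lem:ring} gives
\begin{equation}\label{eq:gap}
\begin{aligned}
  \Phi\text{ unsatisfiable}&\ \Longrightarrow\ \PRF(F)=\{\emptyset\},\\
  \Phi\text{ satisfiable}&\ \Longrightarrow\ |I|\ge2
    \text{ for all }I\in\PRF(F).
\end{aligned}
\end{equation}

For \PSmall{}, add an isolated argument $e$ to~$F$. The preferred
extensions become the sets $I\cup\{e\}$ with $I\in\PRF(F)$. One of them
has size $1$ if and only if $\Phi$ is unsatisfiable.

For \PAdjust{} and \PCenter{}, let $r$ be the only vertex of~$V_1$. It
has degree $2$ in $F$, attacks only $g_1$, and lies in every nonempty
admissible set of~$F$. Obtain $F'$ from $F$ by adding a path $q,x,y,p$
of four new arguments, in which consecutive arguments attack each
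other, and the attacks $(x,r)$ and $(y,r)$. All degrees are still at
most~$4$. We claim that the preferred extensions of $F'$ are
\[
  E_1=\{x,p\},\qquad E_2=\{y,q\},\qquad
  E_I=I\cup\{p,q\}\quad\text{for }I\in\PRF(F).
\]
These sets are conflict-free, and none contains another. They are
admissible, because all attacks on new arguments are mutual and
$\{p,q\}$ attacks both new attackers of~$r$. It remains to show that
every admissible set $E$ of $F'$ lies in one of them. The only old
argument attacked by a new one is $r$, and $r$ attacks no member
of~$E$, since $g_1\notin E$. So the new arguments do not help to defend
$E\cap X$ against old ones, and $E\cap X$ is admissible in~$F$. If
$x,y\notin E$, it follows that $E\subseteq E_I$ for some~$I$. Otherwise
$r\notin E$, hence $E\cap X=\emptyset$, and conflict-freeness gives
$E\subseteq E_1$ or $E\subseteq E_2$. This proves the claim.

Now $\dist(E_1,E_2)=4$ and $\dist(E_I,E_i)=|I|+2$ for $i\in\{1,2\}$.
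By~\eqref{eq:gap}, each of the \PAdjust{} instance $(F',E_1,q,2)$ and
the \PCenter{} instance $(F',E_1,E_2)$ has a solution if and only if
$\Phi$ is unsatisfiable. All these instances are built in polynomial
time.
\end{proof}

\begin{LEM}[cf.~\cite{DW11}]\label{lem:sem}
Let $F^*$ arise from an AF $F$ by adding, for each argument $a$, a new
argument $a^*$ and the attacks $(a,a^*)$ and $(a^*,a^*)$. Then
$\SEM(F^*)=\PRF(F)$.
\end{LEM}
\begin{proof}
Each new argument attacks itself and nothing else, so
$\ADM(F^*)=\ADM(F)$. For an admissible set $S$ of $F^*$ we have
$a^*\in S^+$ if and only if $a\in S$. Hence admissible sets $S,T$ of
$F^*$ satisfy $S^+\subseteq T^+$ if and only if $S\subseteq T$, and the
two notions of maximality coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:conp}]
Lemma~\ref{lem:prf} covers $\PRF$. For $\SEM$, apply
Lemma~\ref{lem:sem} to the instances built there. The solutions and the
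parameters stay the same, and the maximum degree grows by one.
\end{proof}

\section{Tractability Results}

The other three semantics can be checked one argument at a time. This
leads directly to an algorithm.

\begin{THE}\label{the:fpt}
Let $\sigma\in\{\ADM,\COM,\STB\}$. On AFs with $n$ arguments and
maximum in-degree at most $c$, each of $\sigma$-\PSmall{},
$\sigma$-\PRepair{}, $\sigma$-\PAdjust{}, and $\sigma$-\PCenter{} can
be solved in time $\max\{c^2+c+1,\,k\}^k\cdot n^{O(1)}$. In particular,
the four problems are fixed-parameter tractable on AFs of bounded
degree.
\end{THE}

\begin{LEM}\label{lem:local}
Let $\sigma$ and $F=(X,A)$ be as in Theorem~\ref{the:fpt}. Given
$T\subseteq X$ with $T\notin\sigma(F)$, one can find in polynomial time
a set $W$ of at most $c^2+c+1$ arguments that meets $T\sd E$ for every
$E\in\sigma(F)$.
\end{LEM}
\begin{proof}
A set $T$ is a $\sigma$-extension if and only if it passes two tests at
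every argument~$x$. The first is that $T$ does not both contain and
attack~$x$. The second is
\[
  \ADM\colon\ x\in T\Rightarrow T\text{ defends }x;\qquad
  \COM\colon\ x\in T\Leftrightarrow T\text{ defends }x;\qquad
  \STB\colon\ x\in T^+.
\]
Find an $x$ at which $T$ fails a test, and let $W$ consist of $x$, its
attackers, and their attackers. Then $|W|\le1+c+c^2$. The tests at $x$
depend only on $T\cap W$, so every set that agrees with $T$ on $W$
fails as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:fpt}]
We may assume $k\le n$. For \PCenter{} we may also assume $k\ge1$, as
otherwise the answer is no. For \PRepair{} we try each of the $n$
choices of an argument $v$ that the solution is to contain. Each
problem now asks for a $\sigma$-extension $E$ that lies within a given
radius of a start set and satisfies a side condition:
\begin{center}
\begin{tabular}{@{}lllll@{}}
\toprule
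 & start & radius & side condition & $W$, if $T$ violates it\\
\midrule
\PRepair{} & $S$ & $k$ & $v\in E$ & $\{v\}$\\
\PAdjust{} & $E_0$ & $k$ & $t\in E\sd E_0$ & $\{t\}$\\
\PCenter{} & $E_1$ & $k-1$ & $\dist(E,E_2)<k$
  & any $k$ elements of $T\sd E_2$\\
\bottomrule
\end{tabular}
\end{center}
In each row, if $T$ violates the side condition, then so does every set
that agrees with $T$ on~$W$. (To require $E\neq\emptyset$ in \PAdjust{}
or \PCenter{}, again try each $v$ and impose the condition $v\in E$ as
well.)

Call a set \emph{good} if it is a $\sigma$-extension and satisfies the
side condition. By Lemma~\ref{lem:local} and the table, for any $T$
that is not good we can compute a set $W$ of size at most
$b=\max\{c^2+c+1,k\}$ that meets $T\sd E$ for every good~$E$. For such
a $T$ and $d\ge1$, there is therefore a good set within distance $d$ of
$T$ if and only if, for some $w\in W$, there is one within distance
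$d-1$ of $T\sd\{w\}$.

Apply this recursion to the start set and the radius. Accept at a good
set, and abandon a branch that reaches $d=0$ at a set that is not good.
The search tree has depth at most $k$, and each node has at most $b$
children and takes polynomial time.
\end{proof}

\section{Concluding Remarks}

The classification of Kim, Ordyniak, and Szeider reflects one
distinction. At bounded in-degree, a set that is not admissible,
complete, or stable fails on a bounded number of arguments, and every
correction must change one of them. Maximality has no such local
witness: in the ring of a formula, the empty set can be enlarged to an
admissible set only by choosing consistent literals from all clauses at
once.

We have kept the degree bound $5$ of~\cite{KOS14} for the semi-stable
semantics, and obtained $4$ for the preferred semantics. We have not
tried to minimize either bound.

\end{document}
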